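\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{authoryear}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Stochastic DCA for a large sum of DC functions: convergence without strong convexity and the exact threshold for nonsummable errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stochastic DCA and the inexact stochastic DCA of Le Thi, Le, Phan and Tran for an average of many nonsmooth DC (Difference of Convex) functions. Their limit points are known to be almost surely critical when the second DC components are strongly convex and the errors $\epsilon^l$ are summable. We remove strong convexity. For bounded runs we also replace summability by $\epsilon^l=o(1/\log l)$, provided that the critical values contain no interval. This proviso holds for definable programs, in dimension at most two, and for almost every linear perturbation of any DC program. Among nonincreasing errors the threshold $o(1/\log l)$ is exact, already for one quadratic program on a triangle. Without the proviso, summability is necessary in dimension three. We further obtain almost sure rates for the last iterate and convergence of the whole sequence, with an application to multi-class logistic regression.
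\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{P}
\min_{x\in\R^d}\Big\{F(x):=G(x)-H(x)\Big\},\qquad
G=\frac1n\sum_{i=1}^n g_i,\quad H=\frac1n\sum_{i=1}^n h_i,
\end{equation}
where $g_i:\R^d\to\R\cup\{+\infty\}$ is lower semicontinuous and convex, $G$ is proper, $h_i:\R^d\to\R$ is convex, and $n$ is large. Sample average approximations of stochastic programs often have this form, as do learning problems with nonconvex losses or sparsity penalties. A point $x$ is \emph{critical} if $\partial G(x)\cap\partial H(x)\ne\emptyset$, and $F(x)$ is then a \emph{critical value}.

DCA \citep{PL97} linearizes $H$ at the current point and solves the resulting convex program. The stochastic DCA (SDCA) of \citet{LLPT} renews the linearizations of only a random batch of the $h_i$. Its inexact version (ISDCA) allows an error $\epsilon^l$ in the subgradients and in the convex program of iteration $l$. Theorems 1 and 2 of that paper treat $\epsilon^l=0$ and $\sum_l\epsilon^l<\infty$, respectively. They state that, almost surely, $F(x^l)$ converges and, if every $h_i$ is strongly convex, the steps are square summable and the limit points are critical.

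Later stochastic DC algorithms obtain complexity bounds for smooth sampled components \citep{LLLP,NYST}, or work with growing samples \citep{LHPL}. SDCA is closely related to MISO \citep{Mairal}, which \citet{LTAP} analyze for differentiable summands. Under the Kurdyka--{\L}ojasiewicz (KL) inequality, almost sure convergence of the iterates was proved by \citet{AJPT} for a proximal subgradient method with growing samples, and by \citet{Yang} for randomized block methods with a smooth coupling term. The KL analyses of inexact methods in \citet{SJCZ} and \citet{QMLM} impose summability conditions on the errors.

Nonsummable errors are understood for methods with small step sizes. These follow a continuous trajectory, and a Sard condition identifies their limit sets \citep{Benaim,DDKL,BLMP}. Step sizes of order $o(1/\log l)$ are familiar in that theory. ISDCA has no step size, however. Its iterates can jump, and its stored subgradients can be arbitrarily old.

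We determine how much error ISDCA tolerates, without changing the algorithm. Say that \eqref{P} has the \emph{Sard property} if its set of critical values has empty interior. For nonincreasing errors and bounded runs, each of the following conditions is necessary and sufficient for the stated almost sure guarantee to hold throughout the stated class.

\begin{center}\small
\begin{tabular}{lll}
\hline
Programs & Guarantee & Condition\\
\hline
With the Sard property & limit points are critical & $\epsilon^l\log l\to0$\\
All & limit points are critical & $\sum\epsilon^l<\infty$\\
Definable, $G+H$ strongly convex & $\{x^l\}$ converges & $\sum\sqrt{\epsilon^l}<\infty$\\
\hline
\end{tabular}
\end{center}

The first row is the main result. To our knowledge, criticality of all limit points of ISDCA was not known for any nonsummable error sequence. The second row removes strong convexity from the criticality statements of \citet{LLPT}. The third row includes exact SDCA and allows both $G$ and $H$ to be nonsmooth.

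Section~\ref{sec:main} contains the convergence theorems, and Section~\ref{sec:app} applies them to logistic regression. Section~\ref{sec:ex} proves that the conditions are necessary. Section~\ref{sec:con} concludes.

\section{Convergence of stochastic DCA for a large sum of DC functions}\label{sec:main}

We begin with notation. For a proper lower semicontinuous convex function $\theta$, let $\rho(\theta)$ be its modulus of strong convexity, let $\theta^*$ be its conjugate, and set
\[
E_\theta(x,v)=\theta(x)+\theta^*(v)-\ip{x}{v}\ge0 .
\]
This function is lower semicontinuous, and convex in each argument. The inequality $E_\theta(x,v)\le\epsilon$ means that $v\in\partial_\epsilon\theta(x)$. Equivalently, $x$ minimizes $\theta-\ip{v}{\cdot}$ within $\epsilon$. If $\theta$ is finite, then
\begin{equation}\label{bdd}
\|v\|\le E_\theta(x,v)+\max_{\|z\|\le1}\theta(x+z)-\theta(x).
\end{equation}
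We measure criticality by the gap
\[
\Gamma(x)=\min_v\,\{E_G(x,v)+E_H(x,v)\}.
\]
The minimum is attained by \eqref{bdd}, so $\Gamma(x)=0$ exactly when $x$ is critical.

\subsection{Stochastic DCA with nonsummable errors}

The algorithm of \citet{LLPT} reads as follows. SDCA is the case $\epsilon^l=0$.

\medskip\noindent\textbf{Algorithm (ISDCA).} Fix $x^0\in\R^d$ and $s_0=\{1,\dots,n\}$. For $l=0,1,\dots$:
\begin{enumerate}
\item Take $v_i^l\in\partial_{\epsilon^l}h_i(x^l)$ for $i\in s_l$, and $v_i^l=v_i^{l-1}$ otherwise. Put $v^l=\frac1n\sum_i v_i^l$.
\item Take an $\epsilon^l$-minimizer $x^{l+1}$ of $G-\ip{v^l}{\cdot}$.
\item Draw a random set $s_{l+1}\subset\{1,\dots,n\}$.
\end{enumerate}

Throughout, the iterates are assumed to exist and $\alpha^*=\inf F>-\infty$. The errors may be random. For $l\ge1$, let $\mathcal F_l$ be the history just before $s_l$ is drawn; it determines $x^l$ and all $v_i^{l-1}$. We assume that for some $p>0$,
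\[
\mathbb P(i\in s_l\mid\mathcal F_l)\ge p\qquad\text{for all }i\text{ and all }l\ge1 .
\]
Uniform batches of size $b$ give $p=b/n$.

\begin{theorem}\label{th1}
With probability one, the following holds. Suppose that either
\begin{itemize}
\item[(A)] $\sum_l\epsilon^l<\infty$; or
\item[(B)] $\{x^l\}$ is bounded, \eqref{P} has the Sard property, and
\begin{equation}\label{window}
\lim_{l\to\infty}\ \sum_{l\le k\le l+\log l}\epsilon^k=0 .
\end{equation}
\end{itemize}
Then:
\begin{itemize}
\item[a)] $F(x^l)$ has a finite limit $F^\infty$, and $\Gamma(x^l)\to0$.
\item[b)] If $\rho(G+H)>0$, then $\|x^{l+1}-x^l\|\to0$, and in case (A) also $\sum_l\|x^{l+1}-x^l\|^2<\infty$.
\item[c)] Every limit point of $\{x^l\}$ is critical and has value $F^\infty$.
\end{itemize}
\end{theorem}

Condition \eqref{window} holds whenever $\epsilon^l\log l\to0$. Case (A) already contains both theorems of \citet{LLPT}, because $\rho(G+H)\ge\min_i\rho(h_i)$.

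As in \citet{Mairal} and \citet{LLPT}, we follow the value of a majorant of $F$. To handle (B), we observe it only at the iterations that renew the \emph{worst} stored subgradient. For $l\ge1$ put
\begin{gather*}
\beta_i^l=E_{h_i}(x^l,v_i^{l-1}),\qquad \beta_l=\frac1n\sum_i\beta_i^l,\qquad \gamma_l=\beta_l+\epsilon^{l-1},\\
\Phi_l=F(x^l)+\beta_l,\qquad \delta_l=E_G(x^l,v^l)+\frac1n\sum_{i\in s_l}\beta_i^l .
\end{gather*}
These numbers are finite. Let $i_l$ be the smallest index maximizing $\beta_i^l$, and let $\xi_l=\one\{i_l\in s_l\}$. Since $i_l$ is $\mathcal F_l$-measurable, $\mathbb E[\xi_l\mid\mathcal F_l]\ge p$.

\begin{lemma}\label{lem1}
For all $l\ge1$,
\begin{gather}
\Phi_{l+1}\le\Phi_l-\delta_l+2\epsilon^l,\qquad \delta_l\ge\xi_l\beta_l/n,\label{desc}\\
\Gamma(x^l)\le E_G(x^l,v^{l-1})+E_H(x^l,v^{l-1})\le\gamma_l,\label{gap}\\
\tfrac14\rho(G+H)\|x^{l+1}-x^l\|^2\le\delta_l+\beta_l+\beta_{l+1}+2\epsilon^l.\label{step}
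\end{gather}
\end{lemma}

\begin{proof}
The function $T^l=F+\frac1n\sum_iE_{h_i}(\cdot,v_i^l)$ differs from $E_G(\cdot,v^l)$ by a constant. Steps 2 and 1 therefore give
\begin{gather*}
\Phi_{l+1}=T^l(x^{l+1})\le T^l(x^l)-E_G(x^l,v^l)+\epsilon^l,\\
T^l(x^l)\le\Phi_l-\frac1n\sum_{i\in s_l}\beta_i^l+\epsilon^l .
\end{gather*}
Together with $\beta^l_{i_l}\ge\beta_l$, this proves \eqref{desc}.

A supremum of an average is at most the average of the suprema, so $E_H(x,v^l)\le\frac1n\sum_iE_{h_i}(x,v_i^l)$ for all $x$ and $l\ge0$. This proves \eqref{gap}. It also shows that $\psi=E_G(\cdot,v^l)+E_H(\cdot,v^l)$ satisfies $\psi(x^l)\le\delta_l+\beta_l+\epsilon^l$ and $\psi(x^{l+1})\le\beta_{l+1}+\epsilon^l$. Since $\psi$ is $G+H$ plus an affine function,
\[
0\le\psi\big(\tfrac12(x^l+x^{l+1})\big)\le\tfrac12\psi(x^l)+\tfrac12\psi(x^{l+1})-\tfrac18\rho(G+H)\|x^{l+1}-x^l\|^2 ,
\]
and \eqref{step} follows.
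\end{proof}

Part (i) of the next lemma is a form of the conditional Borel--Cantelli lemma; \citet[Lemma 5]{Yang} uses it for a similar purpose.

\begin{lemma}\label{lem2}
(i) Let $Y_l\in[0,\infty)$ be $\mathcal F_l$-measurable. Almost surely, $\sum_l\xi_lY_l<\infty$ implies $\sum_lY_l<\infty$.

(ii) Almost surely, the indices $l$ with $\xi_l=1$ form an infinite sequence $\tau_1<\tau_2<\cdots$, and $\tau_{k+1}-\tau_k\le\lceil(2/p)\log\tau_k\rceil$ for all large $k$.
\end{lemma}

\begin{proof}
(i) Replacing $Y_l$ by $\min(Y_l,1)$ does not affect the convergence of either series. For $Y_l\le1$ we have $\mathbb E[e^{-\xi_lY_l}\mid\mathcal F_l]\le1-pY_l/2\le e^{-pY_l/2}$. Thus $\exp\sum_{l<N}(p/2-\xi_l)Y_l$ is a nonnegative supermartingale. It is almost surely bounded, which gives the claim.

(ii) Let $m=\lceil(2/p)\log l\rceil$. The event $\xi_{l+1}=\dots=\xi_{l+m}=0$ has probability at most $e^{-pm}\le l^{-2}$. Apply the Borel--Cantelli lemma.
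\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Lemma~\ref{lem2} will be used for countably many sequences $Y$. We fix an outcome outside the corresponding null sets. In both cases $\epsilon^l\to0$. We need the following fact:
\begin{itemize}
\item[($*$)] If $x^l\to x^*$ and $\gamma_l\to0$ along a subsequence, then $x^*$ is critical and $F(x^l)\to F(x^*)$ along it.
\end{itemize}
Indeed, $v^{l-1}$ is bounded along the subsequence by \eqref{bdd} and \eqref{gap}. Any of its limit points $v^*$ satisfies $E_G(x^*,v^*)=E_H(x^*,v^*)=0$ by lower semicontinuity. Also $G(x^l)\le G(x^*)+\ip{v^{l-1}}{x^l-x^*}+\epsilon^{l-1}$. Since $G$ is lower semicontinuous and $H$ is continuous, ($*$) follows.

a) We first show that $\Phi_l$ converges. In case (A), this follows from \eqref{desc} and $\Phi_l\ge\alpha^*$, which also give $\sum_l\delta_l<\infty$.

Consider case (B). By \eqref{bdd}, all $v_i^l$ lie in a bounded set. If $v\in\partial_\epsilon h_i(y)$, then $E_{h_i}(x,v)\le\epsilon+h_i(x)-h_i(y)-\ip{v}{x-y}$, so $\beta_l$ is bounded. Moreover $G(x^l)\le G(x^1)+\ip{v^{l-1}}{x^l-x^1}+\epsilon^{l-1}$. Hence $\Phi_l$ is bounded.

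Put $e_k=2\sum_{\tau_k\le l<\tau_{k+1}}\epsilon^l$. By Lemma~\ref{lem2}(ii), for large $k$ this range of indices is covered by $\lceil2/p\rceil$ windows $[j,j+\log j]$ with $j\ge\tau_k$. Thus $e_k\to0$. Summing \eqref{desc} gives
\begin{gather}
\Phi_{\tau_{k+1}}\le\Phi_{\tau_k}-\beta_{\tau_k}/n+e_k,\label{skel}\\
\Phi_{\tau_{k+1}}-e_k\le\Phi_l\le\Phi_{\tau_k}+e_k\qquad(\tau_k\le l\le\tau_{k+1}).\label{between}
\end{gather}
Suppose that $\liminf\Phi_{\tau_k}<\limsup\Phi_{\tau_k}$. By the Sard property, some $t$ strictly between these numbers is not a critical value. For infinitely many $k$ we have $\Phi_{\tau_k}\le t<\Phi_{\tau_{k+1}}$, and then \eqref{skel} yields
\[
(t-\Phi_{\tau_k})+\beta_{\tau_k}/n<e_k .
\]
Both terms on the left are nonnegative. Along these $k$, therefore, $\gamma_{\tau_k}\to0$ and $F(x^{\tau_k})\to t$. By boundedness and ($*$), $t$ is a critical value, a contradiction. So $\Phi_{\tau_k}$ converges, and $\Phi_l$ converges by \eqref{between}.

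In either case \eqref{desc} now gives $\delta_l\to0$ and $\xi_l\beta_l\to0$. Lemma~\ref{lem2}(i), with $Y_l=\one\{\beta_l>1/j\}$ for $j=1,2,\dots$, shows that $\beta_l\to0$. Hence $F(x^l)=\Phi_l-\beta_l$ converges and $\Gamma(x^l)\le\gamma_l\to0$.

b) The right side of \eqref{step} tends to zero. In case (A), $\sum\xi_l\beta_l\le n\sum\delta_l<\infty$. Lemma~\ref{lem2}(i) gives $\sum\beta_l<\infty$, so the right side is summable.

c) This follows from ($*$) and $\gamma_l\to0$.
\end{proof}

If $p=1$, then $\tau_k=k$, and the proof needs only $\epsilon^l\to0$ in place of \eqref{window}. The logarithm is thus caused by sampling.

Case (B) makes Step 2 much cheaper. Suppose that the $g_i$ are finite convex functions restricted to a common compact convex set, and that Step 1 is exact. Perform Step 2 by averaging $N_l$ projected stochastic subgradient steps. With probability at least $1-l^{-2}$, the error is $O(\sqrt{\log l/N_l})$ \citep{NJLS}. By the Borel--Cantelli lemma, $N_l=\lceil\log^4(l+2)\rceil$ gives \eqref{window} almost surely. The same error bound is not summable even for $N_l=l^2$.

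\subsection{Programs with the Sard property}

Below, \emph{definable} refers to a fixed o-minimal expansion of the real field. Semialgebraic functions are an example.

\begin{proposition}\label{prop}
The Sard property holds:
\begin{itemize}
\item[a)] if $G$ and $H$ are definable;
\item[b)] if $d\le2$;
\item[c)] for $G-(H+\ip{a}{\cdot})$, with arbitrary $G,H$ as in \eqref{P} and almost every $a\in\R^d$.
\end{itemize}
\end{proposition}

We use the difference of Moreau envelopes, as in \citet{SS}. Let $\hat\theta(z)=\min_y\{\theta(y)+\frac12\|y-z\|^2\}$ and $M=\hat G-\hat H$. The gradient $\nabla M=\mathrm{prox}_H-\mathrm{prox}_G$ is Lipschitz.

\begin{lemma}\label{lem3}
If $E_G(x,v)+E_H(x,v)\le\gamma$, then $|M(x+v)-F(x)|\le\gamma$ and $\|\nabla M(x+v)\|\le\sqrt{2\gamma}$.
\end{lemma}

\begin{proof}
Let $\theta\in\{G,H\}$ and $y=\mathrm{prox}_\theta(x+v)$. Then
\[
\tfrac12\|y-x\|^2-E_\theta(x,v)\le\hat\theta(x+v)-\theta(x)-\tfrac12\|v\|^2\le-\tfrac12\|y-x\|^2 .
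\]
The left inequality comes from $\theta(y)\ge\theta(x)+\ip{v}{y-x}-E_\theta(x,v)$. The right one comes from strong convexity of the proximal problem. Thus $\|y-x\|^2\le E_\theta(x,v)$, and the middle expression lies in $[-E_\theta(x,v),0]$. Combining the estimates for $G$ and $H$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
By Lemma~\ref{lem3}, every critical value of \eqref{P} is a critical value of $M$.

a) The function $M$ is definable. The set $\{\nabla M=0\}$ is a finite union of connected $C^1$ manifolds, and $M$ is constant on each.

b) A function on $\R^2$ with Lipschitz gradient has a null set of critical values \citep{Bates}. For $d=1$, add a dummy variable.

c) The directions of the segments in the boundary of a convex body form a null subset of the unit sphere \citep{ELR}. The link between this theorem and DC functions is due to \citet{PZ}. For $x\in\operatorname{dom}G$, define an affine function on $\R^{d+2}$ by
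\[
\ell_x(w,r,\lambda)=r-\ip{w}{x}+\lambda G(x)+(1-\lambda)H(x).
\]
Let $K_j$ be the compact convex set of points of norm at most $j$ at which all $\ell_x$ are nonnegative.

Suppose that $t$ is a critical value of the program perturbed by $a$. Then there are $x$, $u\in\partial G(x)$ and $v\in\partial H(x)$ with $u-v=a$ and $t=F(x)-\ip{a}{x}$. By Fenchel's inequality, the points $(u,G^*(u),1)$ and $(v,H^*(v),0)$ belong to some $K_j$. The function $\ell_x$ vanishes at both, and their difference is $(a,-t,1)$. Translated by $-\nabla\ell_x/\|\nabla\ell_x\|$, the segment joining them lies in the boundary of $K_j+\mathbb B$, where $\mathbb B$ is the closed unit ball.

Normalizing $(a,-t,1)$ maps $\R^{d+1}$ diffeomorphically onto an open hemisphere. Hence all such pairs $(a,t)$ form a null set, and Fubini's theorem finishes the proof.
\end{proof}

\subsection{Rates and convergence of the whole sequence}

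For $a>0$, $\kappa\ge1$ and $l\ge2$, let
\[
\omega_l=\Big(\frac{\log l}{l^{a}}\Big)^{1/\kappa}+\Big(\frac{\log l}{l}\Big)^{1/(\kappa-1)},
\]
where the second term is omitted if $\kappa=1$.

\begin{theorem}\label{th2}
Fix $a>0$ and $\kappa\ge1$. With probability one:
\begin{itemize}
\item[a)] Suppose that (A) or (B) holds, that $\epsilon^l=O(l^{-a})$, and that
\begin{equation}\label{EB}
|F(x^l)-F^\infty|^\kappa=O(\Gamma(x^l)).
\end{equation}
Then $|F(x^l)-F^\infty|+\Gamma(x^l)=O(\omega_l)$.
\item[b)] If $G,H$ are semialgebraic and (B) holds, then \eqref{EB} holds with some rational exponent in $[1,2)$.
\item[c)] Suppose that $G,H$ are definable, $\rho(G+H)>0$, and $\sum_l\sup_{k\ge l}\sqrt{\epsilon^k}<\infty$. Then either $\|x^l\|\to\infty$, or $\sum_l\|x^{l+1}-x^l\|<\infty$ and $x^l$ converges to a critical point.
\end{itemize}
\end{theorem}

Part a) includes the nonsummable range $a\le1$. The proof is in \ref{app}.

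\section{Application to group variable selection in multi-class logistic regression}\label{sec:app}

Let $\ell_i(W,c)$ be the logistic loss of observation $i$, with weight matrix $W$ and intercept $c$. \citet{LLPT} select rows of $W$ by solving \eqref{P} in the variables $(W,c,t)$, with
\[
g_i=\frac\mu2\|(W,c)\|^2+\chi_\Omega,\qquad
h_i=\frac\mu2\|(W,c)\|^2-\ell_i(W,c)-\lambda\sum_j\eta(t_j).
\]
Here $\chi_\Omega$ is the indicator of $\Omega=\{\|W_{j,:}\|_q\le t_j\text{ for all }j\}$, with $q\in\{1,2,\infty\}$. The constant $\mu$ exceeds the Lipschitz constants of the $\nabla\ell_i$, and $\lambda>0$. The penalty $\eta(t)$ is $1-e^{-\alpha t}$ or $\min(1,\alpha t)$, with $\alpha>0$. Their algorithm SDCA-$\ell_{q,0}$ is exact SDCA with the choice $t_j^l=\|W^l_{j,:}\|_q$.

Since $\eta$ is bounded on $[0,\infty)$, we have $\rho(h_i)=0$. Their strong convexity hypothesis therefore fails for this decomposition, whereas our results apply.

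\begin{corollary}
Almost surely, the iterates of SDCA-$\ell_{q,0}$ either tend to infinity in norm, or have finite length and converge to a critical point.
\end{corollary}

\begin{proof}
We have $F\ge0$. The functions $G,H$ are definable in the real exponential field, which is o-minimal \citep{Wilkie}. The proofs of Theorems \ref{th1} and \ref{th2} use $\rho(G+H)>0$ only through \eqref{step}. Here $G+H-\frac\mu2\|(W,c)\|^2$ is convex, so the midpoint argument of Lemma~\ref{lem1} gives \eqref{step} for the increments of $(W,c)$, with constant $\mu/4$. As $t^l$ is a Lipschitz function of $W^l$, \eqref{step} holds for the full increments with some positive constant. The conclusion of Theorem~\ref{th2}c) follows.
\end{proof}

\section{Sharpness of the error conditions}\label{sec:ex}

In this section the errors are deterministic and the batches are uniform. A \emph{run} is a rule for the choices in Steps 1 and 2 that uses only the past.

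\begin{theorem}\label{th3}
There are three programs, each with strongly convex $g_i$ and $h_i$, that have the following properties. All runs below are bounded and use exact subgradients.
\begin{itemize}
\item[a)] The first is semialgebraic, with $d=2$, $n=3$, $b=1$, and $0\le F\le17\Gamma$. If $\epsilon^l$ is nonincreasing and $\epsilon^l\log l\not\to0$, then for some run, almost surely, $F(x^l)$ diverges and $\{x^l\}$ has a noncritical limit point. If $\epsilon^l=(l+1)^{-a}$ with $a>0$, then for some run, almost surely, $\limsup F(x^l)\,l^a/\log l>0$.
\item[b)] The second has $d=3$ and $n=b=1$. If $\sum\epsilon^l=\infty$, then for some run $F(x^l)$ diverges and $\{x^l\}$ has a noncritical limit point.
\item[c)] The third is semialgebraic, with $d=n=b=1$. If $\sum\sqrt{\epsilon^l}=\infty$, then for some run $\{x^l\}$ diverges.
\end{itemize}
\end{theorem}

Part a) also shows that the rate in Theorem~\ref{th2}a) is exact for $\kappa=1$, including the logarithm. By Theorem~\ref{th1} and Proposition~\ref{prop}b), the dimension in part b) is the smallest possible.

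\subsection{Example 1: proof of part a)}

Let $\Omega=\{x\in\R^2:|x_1|\le x_2\le1\}$, $Q(x)=\frac12x_1^2+4x_2^2$, $g_i=Q+\chi_\Omega$, and
\begin{gather*}
h_1=\tfrac34\big((x_1+2x_2)^2+x_2^2\big),\quad
h_2=\tfrac34\big((x_1-2x_2)^2+x_2^2\big),\quad
h_3=\tfrac32\|x\|^2 .
\end{gather*}
Then $H=x_1^2+3x_2^2$. On $\Omega$ we have $F=x_2^2-\frac12x_1^2\ge0$ and $H\le\frac89Q$, hence $Q+H\le17F$. For $x\in\Omega$ and any $v$, bound $G^*(v)$ and $H^*(v)$ from below using the points $\frac{16}{17}x$ and $\frac{18}{17}x$. This gives
\[
E_G(x,v)+E_H(x,v)\ge\tfrac2{17}F(x)-\tfrac1{289}(Q+H)(x)\ge\tfrac1{17}F(x).
\]
So $F\le17\Gamma$, and the origin is the only critical point.

Start at $x^0=0$. Let $y_i\in\Omega$ be the point where $h_i$ was last linearized, and put $v=\frac13\sum\nabla h_i(y_i)$ and $S=\frac13\sum h_i(y_i)\le6$. A \emph{move} chooses the next iterate $x$, then draws $i$ uniformly and sets $y_i=x$. Fix a tolerance $\varepsilon\in(0,1]$.

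\emph{Returning to the origin.} Since $h_i(x-y_i)\ge0$, we have $\ip{v}{x}\le S+H(x)$ for all $x$. The exact solution $x$ of the subproblem satisfies $2Q(x)\le\ip{v}{x}$, because $0\in\Omega$. Thus $\frac94H(x)\le S+H(x)$, that is, $H(x)\le\frac45S$. After an exact move, the conditional mean of the new value of $S$ is $\frac23S+\frac13H(x)\le\frac{14}{15}S$. By Markov's inequality, $K=\lceil15\log(12/\varepsilon)\rceil$ exact moves lead from any state to $S\le\varepsilon$ with probability at least $1/2$.

On $\Omega$ we also have $Q(x)-\ip{v}{x}\ge F(x)-S\ge-S$. So the origin is an admissible choice when $S\le\varepsilon$, and choosing it does not increase $S$.

\emph{Climbing.} Let $\lambda=\sqrt\varepsilon/9$, and let $k$ be a positive integer with $k\lambda\le1$. We define a list of pairs (point, index). It begins with $(0,1),(0,2),(0,3)$. Then, for $j=1,\dots,k$:
\begin{itemize}
\item list the points $(m\lambda,j\lambda)$, $m=-j,\dots,j$, each with index $3$, from left to right if $j$ is odd and from right to left if $j$ is even;
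\item repeat the last point, with index $1$ if $j$ is odd and index $2$ if $j$ is even.
\end{itemize}
The list has $L=k^2+3k+3$ entries.

Suppose that $S\le\varepsilon$ at its start. We claim that each point is admissible if all earlier draws agreed with the list. This was shown above for the first three points. For a point $x$ of row $j$, we have $\|x-y_3\|\le\sqrt2\lambda$, $y_1=(s,s)$ and $y_2=(-t,t)$, where $\{s,t\}=\{(j-1)\lambda,\max(j-2,0)\lambda\}$. Direct computation gives
\[
\nabla Q(x)-v=(x-y_3)+\Big(-\tfrac32(s-t),\ 7\big(x_2-\tfrac{s+t}2\big)\Big).
\]
Here $|s-t|\le\lambda$ and $|x_2-\frac{s+t}2|\le\frac32\lambda$, so $\|\nabla Q(x)-v\|\le\frac{17}2\sqrt2\lambda$. Since $\rho(Q)=1$, the error of $x$ in the subproblem is at most $\frac12\|\nabla Q(x)-v\|^2\le81\lambda^2=\varepsilon$. This proves the claim.

\emph{Repeated attempts.} An attempt consists of $K+L$ moves. The first $K$ are exact. If then $S\le\varepsilon$, follow the list for as long as the draws agree with it. All remaining moves are exact. Whatever the past, an attempt completes the list with probability at least $\frac123^{-L}$.

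Take integers $N_m\to\infty$ with $N_{m+1}>2N_m$, and positive numbers $\varepsilon_m$ with
\[
\varepsilon_m\le\epsilon^{N_m},\qquad\varepsilon_m\log N_m\le1,\qquad\log(1/\varepsilon_m)=O(\log N_m).
\]
For large $m$ write $N=N_m$, $\varepsilon=\varepsilon_m$ and $k=\lfloor\frac12\sqrt{\log N}\rfloor$. Then $k\lambda\le1$. By monotonicity, the tolerance $\varepsilon$ is allowed at all iterations $N/2\le l<N$. Fill this range with consecutive attempts, and use exact moves at all other iterations.

For large $m$ there are at least $N^{2/3}$ attempts, since $K+L=O(\log N)$. Each succeeds with conditional probability at least $N^{-1/3}$, since $L\sim\frac14\log N$ and $\frac14\log3<\frac13$. The probability that all fail is at most $\exp(-N^{1/3})$, which is summable in $m$. Almost surely, therefore, for all large $m$ the iterates with $N_m/2\le l\le N_m$ visit both the origin and the point $(0,k\lambda)$, where
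\[
F(0,k\lambda)=k^2\lambda^2\ge\varepsilon_m\log N_m/400 .
\]

If $\epsilon^l\log l\not\to0$, we can choose the $N_m$ and a constant $c\in(0,1]$ so that $\varepsilon_m=c/\log N_m$ is allowed. Then $\liminf F(x^l)=0$, while some limit point has value at least $c/400$ and is not critical. If $\epsilon^l=(l+1)^{-a}$, take $\varepsilon_m=\epsilon^{N_m}$ to obtain the second assertion.\qed

\subsection{Example 2: proof of part b)}

We let the iterates climb an arc of critical points on which $F$ is not constant. Such arcs go back to \citet{Whitney}, and \citet{RZ} exploits the failure of Sard's theorem for the subgradient method.

The interval $[0,1]$ with the metric $|s-t|^{1/2}$ has a bi-Lipschitz embedding in $\R^3$ (\citealp{Assouad}; see also \citealp{Wu}). Pass to a subarc whose endpoints realize the diameter, reparametrize affinely, translate and rescale. We obtain $\zeta:[0,1]\to\R^3$ with
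\[
|s-t|\le\|\zeta(s)-\zeta(t)\|^2\le C|s-t|,\qquad\zeta(0)=0,\qquad\zeta(1)=Re,
\]
where $e$ is a unit vector and $R\ge1$ is the diameter of the arc. In particular $0\le\ip{\zeta(t)}{e}\le R$.

Put $P=(R+1)e$. Let $Z_0$ be the union of the sphere $\{\|z\|=R+1\}$ and the segment $[-P,0]$, and let $Z=Z_0\cup\zeta([0,1])$. Define $\phi=0$ on $Z_0$ and $\phi(\zeta(t))=t$. For $z\in Z_0$ we have $\|z-\zeta(t)\|^2\ge t$: this distance is at least $1$ for $z$ on the sphere, and at least $\|\zeta(t)\|$ for $z$ on the segment. So $\phi$ is well defined and
\begin{equation}\label{flat}
|\phi(z)-\phi(z')|\le\|z-z'\|^2\qquad(z,z'\in Z).
\end{equation}
Set $G(x)=2\|x\|^2$ and $F(x)=\min_{z\in Z}\{\phi(z)+\|x-z\|^2\}$. Then
\[
H(x)=G(x)-F(x)=\|x\|^2+\max_{z\in Z}\{2\ip{x}{z}-\|z\|^2-\phi(z)\}
\]
is strongly convex. Call $z$ \emph{active} at $x$ if it attains the minimum. Then $2x+2z\in\partial H(x)$, and this is the only subgradient if $z$ is the only active point. With this subgradient, a point $x^+$ is admissible in Step 2 exactly when
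\begin{equation}\label{adm}
2\|x^+-(x+z)/2\|^2\le\epsilon^l .
\end{equation}

\emph{Climbing.} By \eqref{flat}, every $z\in Z$ is active at itself, and $F(z)=\phi(z)$. Join $P$ to $\zeta(1)$ inside $Z$ by a half great circle, the segment and the arc. This path has a parametrization $\pi$ on $[0,1]$ with $\|\pi(s)-\pi(t)\|^2\le C'|s-t|$. By \eqref{adm}, iteration $l$ may move from $\pi(t)$ to $\pi(\min\{1,t+\epsilon^l/(2C')\})$. Since $\sum\epsilon^l=\infty$, the run gets from $P$ to $\zeta(1)$ in finitely many steps, whenever it starts.

\emph{Falling.} Let $x=P-re$ with $0\le r\le1$. The unique nearest point of the sphere is $P$, which gives the value $r^2$ in the minimum defining $F(x)$. Points of the segment give at least $\|x\|^2\ge1$. Points of the arc give
\[
t+\|x-\zeta(t)\|^2\ge t+\|\zeta(1)-\zeta(t)\|^2\ge1 .
\]
Hence $P$ is active, and it is the only active point if $r<1$. Starting from $\zeta(1)=P-e$, exact steps halve $r$. The first reaches $\bar x=P-e/2$. This point is not critical, because $\partial H(\bar x)=\{2\bar x+2P\}$ and $\partial G(\bar x)=\{4\bar x\}$.

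Continue with exact steps until $r^2/2\le\epsilon^l$. This must happen, since otherwise $\sum\epsilon^l<\infty$. Now \eqref{adm} allows a move to $P$. Start at $x^0=P$ and repeat the cycle forever. The run visits $P$, $\zeta(1)$ and $\bar x$ infinitely often, and $F(P)=0$, $F(\zeta(1))=1$.\qed

\subsection{Example 3: proof of part c)}

Take $G(x)=H(x)=x^2$. Every step with $|x^{l+1}-x^l|\le\sqrt{\epsilon^l}$ is admissible. The run can therefore travel between $0$ and $1$ forever.\qed

\section{Conclusion}\label{sec:con}

Criticality of the limit points of stochastic DCA does not require strong convexity. On programs with the Sard property, bounded runs tolerate errors of order $o(1/\log l)$, and no other nonincreasing sequence is safe for the whole class. For arbitrary programs, summability is the exact requirement. For definable programs with $G+H$ strongly convex, summability of $\sqrt{\epsilon^l}$ is the exact requirement on nonincreasing errors for convergence of all bounded runs. We have not determined whether the rates of Theorem~\ref{th2}a) are optimal for $\kappa>1$.

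\appendix
\section{Proof of Theorem \ref{th2}}\label{app}

We use the inequality of \citet{Kurdyka} in the following form. Let $M$ be definable and $C^1$, let $c\in\R$, and let $U$ be an open ball. There are $\eta>0$ and a nonincreasing integrable function $w_0:(0,\eta)\to(0,\infty)$ such that
\begin{equation}\label{KL}
w_0(|M(z)-c|)\,\|\nabla M(z)\|\ge1\qquad\text{if }z\in U,\ 0<|M(z)-c|<\eta .
\end{equation}
To get this form, apply Kurdyka's Theorem 1 to $|M-c|$ on $U\cap\{M\ne c\}$. The derivative of the desingularizing function is monotone near $0$, and it can be replaced by a constant if it is nondecreasing. For semialgebraic $M$, one can take $w_0(s)=Cs^{-\theta}$ with rational $\theta\in[1/2,1)$.

Deriving rates and finite length from such inequalities is a standard technique \citep{AB}. Part c) also follows \citet{Yang} in regularizing the desingularizing function and transferring a pathwise estimate by Lemma~\ref{lem2}(i). Here Lemma~\ref{lem3} handles the two nonsmooth components, and a truncation handles the errors.

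\begin{proof}
We again discard countably many null sets. Theorem~\ref{th1} applies in all three parts. By its proof, $u_l:=\Phi_l-F^\infty$, $\beta_l$ and $\delta_l$ tend to zero.

a) By \eqref{EB} and \eqref{gap}, $|u_l|^\kappa=O(\beta_l+\epsilon^{l-1})$. Write $U_k=u_{\tau_k}$ and $q_k=\omega_{\tau_k}$. Lemma~\ref{lem2}(ii) gives $e_k+\epsilon^{\tau_k-1}=O(q_k^\kappa)$. As a function of real $l$, $\omega_l$ eventually decreases and has logarithmic derivative $O(1/l)$. Hence, by \eqref{skel}, there are $c,C>0$ such that for large $k$,
\[
U_{k+1}\le U_k-c|U_k|^\kappa+Cq_k^\kappa,\qquad(1-\nu_k)q_k\le q_{k+1}\le q_k\le1,
\]
where $\nu_k=C\log\tau_k/\tau_k$. Choose $k_0$ large, and then $K\ge4C$ large, so that $U_{k_0}\le Kq_{k_0}$ and, for all $k\ge k_0$,
\[
\nu_k\le\tfrac14,\qquad c(Kq_k/2)^\kappa\ge Cq_k^\kappa+K\nu_kq_k .
\]
For $\kappa=1$ this is possible because $\nu_k\to0$. For $\kappa>1$ it is possible because $\nu_k\le Cq_k^{\kappa-1}$.

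We show by induction that $U_k\le Kq_k$ for $k\ge k_0$. If $U_k\le Kq_k/2$, then $U_{k+1}\le\frac34Kq_k\le Kq_{k+1}$. If $Kq_k/2<U_k\le Kq_k$, then $U_{k+1}\le K(1-\nu_k)q_k\le Kq_{k+1}$.

If $U_k<-Kq_k$ for some $k\ge k_0$, then $U_{k+1}\le U_k<-Kq_{k+1}$. Repeating this step contradicts $U_k\to0$. Thus $|U_k|\le Kq_k$, and \eqref{between} gives $u_l=O(\omega_l)$.

By \eqref{desc}, $\xi_l\beta_l=O(\omega_l)$. Lemma~\ref{lem2}(i), with $Y_l=\one\{\beta_l>j\omega_l\}$ for $j=1,2,\dots$, yields $\beta_l=O(\omega_l)$. The claim follows from $F(x^l)-F^\infty=u_l-\beta_l$ and \eqref{gap}.

b) Let $\bar v^l$ attain the minimum defining $\Gamma(x^l)$. The points $x^l+\bar v^l$ are bounded by \eqref{bdd}. Lemma~\ref{lem3} and \eqref{KL} with $c=F^\infty$ give, for large $l$,
\[
|F(x^l)-F^\infty|\le\Gamma(x^l)+\big(C\sqrt{2\Gamma(x^l)}\big)^{1/\theta}.
\]
So \eqref{EB} holds with exponent $2\theta$.

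c) Replace $\epsilon^l$ by $4^{-l}+\sup_{k\ge l}\epsilon^k$. Lemma~\ref{lem1} remains valid. The errors are now positive and nonincreasing, with $\sum\sqrt{\epsilon^l}<\infty$. Put $r_l=\delta_l+\gamma_l\ge\epsilon^l$.

Fix an integer $R$ and let $I=\{l\ge1:\|x^l\|\le R\}$. By \eqref{bdd}, the points $z^l=x^l+v^{l-1}$, $l\in I$, lie in an open ball. Take $\eta$ and $w_0$ from \eqref{KL} for this ball and $c=F^\infty$. For $0<|s|<\eta$, define
\[
w(s)=\max\big\{\sqrt2\,w_0(|s|/2),\ 2|s|^{-1/2}\big\},\qquad w_l(s)=\min\big\{w(s),(\epsilon^l)^{-1/2}\big\}.
\]
The function $w$ is integrable, and $w_l\le w_{l+1}\le w$ for $l\ge1$.

We claim that for large $l\in I$,
\begin{equation}\label{weight}
w_l(s)\ge r_l^{-1/2}\qquad\text{for all nonzero }s\in[u_l-\delta_l,u_l].
\end{equation}
Since $r_l\ge\epsilon^l$, it suffices to prove this for $w$. It is clear if $|s|\le4r_l$. Otherwise let $m_l=|M(z^l)-F^\infty|$. Lemma~\ref{lem3} gives $m_l\to0$ and $|s|\le m_l+2r_l$, so $m_l>|s|/2$. By \eqref{KL} and Lemma~\ref{lem3}, $w_0(|s|/2)\ge w_0(m_l)\ge(2r_l)^{-1/2}$. This proves \eqref{weight}.

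For large $l$, the numbers $V_l=\int_{u_l}^\eta w_l(s)\,ds$ are defined and bounded. By \eqref{desc} and \eqref{weight},
\[
V_{l+1}\ge\int_{u_l-\delta_l+2\epsilon^l}^\eta w_l(s)\,ds\ge V_l+\one\{l\in I\}\frac{\delta_l}{\sqrt{r_l}}-2\sqrt{\epsilon^l}.
\]
Hence $\sum_{l\in I}\delta_l/\sqrt{r_l}<\infty$. If $\xi_l=1$, then $\beta_l\le n\delta_l$, and so
\[
\sqrt{\beta_l}\le\sqrt{r_l}\le(n+1)\delta_l/\sqrt{r_l}+\sqrt{\epsilon^{l-1}} .
\]
Lemma~\ref{lem2}(i) with $Y_l=\one\{\|x^l\|\le R\}\sqrt{\beta_l}$ now gives $\sum_{l\in I}\sqrt{\beta_l}<\infty$. For every $l$ we have $\sqrt{r_l}\le\delta_l/\sqrt{r_l}+\sqrt{\beta_l}+\sqrt{\epsilon^{l-1}}$. Therefore $\sum_{l\in I}\sqrt{r_l}<\infty$.

The right side of \eqref{step} is at most $r_l+r_{l+1}$, and the steps tend to zero. It follows that for every integer $R$,
\[
\sum_{l:\ \|x^l\|\le R-1}\|x^{l+1}-x^l\|<\infty .
\]
If $\|x^l\|\not\to\infty$, take a limit point $x^*$ and $R>\|x^*\|+2$. Choose $l_0$ such that $\|x^{l_0}-x^*\|<1/2$ and the part of the last series with $l\ge l_0$ is less than $1/2$. By induction, $\|x^l-x^*\|<1$ for all $l\ge l_0$. So the sequence has finite length. Its limit is critical by Theorem~\ref{th1}c).
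\end{proof}

\end{document}
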